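\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Virtuous Smoothing from One Taylor Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In global optimization, a concave function such as $f(w)=w^p$, $0<p<1$, can be given a finite slope at $0$ either by replacing it with a cubic on $[0,\delta]$ or by shifting its argument. Xu, Lee and Skipper proved, under conditions on $f'''$, that the cubic smoothing $g$ lies below $f$ and above the shift smoothing $h$ having the same slope at $0$. We give a short, self-contained proof of both inequalities from one Taylor expansion of $f'$ and one application of Rolle's theorem. The proof also weakens the hypotheses for $h\le g$: nothing is required of $f'''$ beyond $\delta$, and the sign of $f'''$ is used only to ensure that a shift with the right slope exists.
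\end{abstract}

\section{Introduction}

\subsection{Motivation}
Solvers for mixed-integer nonlinear optimization call local methods that expect smooth functions. A root function $f(w):=w^p$, $0<p<1$, has infinite slope at the origin, so modelers substitute a smoother function for it. To obtain valid bounds on the global optimum, one wants the substitute to underestimate $f$. Among underestimators with the same largest slope, one prefers the closest to $f$. For the cubic smoothing $g$ and the shift smoothing $h$ defined below, both matters are settled by the inequalities
\[
h\le g\le f .
\]
Our purpose is to prove them as simply as we can.

\subsection{Prior work}\label{sec:prior}
D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV15,DFLV20} introduced the cubic smoothing and obtained these inequalities for the square root. For $f(w)=w^{1/q}$, Lee and Skipper \cite{LS17} proved $g\le f$ for all integers $q\ge2$ and, with computer algebra, $h\le g$ for integers $2\le q\le 10{,}000$. Xu, Lee and Skipper \cite{XLS} covered all root functions, and many others, by proving that
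\begin{itemize}
\item[(i)] $g\le f$ if $f'''$ is decreasing on $(0,\delta]$ (their Theorem 10);
\item[(ii)] $h\le g$ if $f$ is increasing and strictly concave, and $f'''$ is decreasing and nonnegative on $(0,2\delta)$ (their Theorem 23).
\end{itemize}
Our main target is (ii), the harder of the two, for which we know of no proof other than theirs.

Their proof of (i) is the classical error argument for Hermite interpolation, with an auxiliary function and three rounds of Rolle's theorem. Their proof of (ii) rests on four endpoint inequalities (Proposition 6) and on the zeros and signs of three derivatives of $f-g$ (Theorem 14 and Remark 15). It locates the shift among those zeros, derives $g''(0)>h''(0)$ from a two-sided estimate, and then follows the signs of three derivatives of $g-h$ to reach $h'\le g'$.

We also pass through $h'\le g'$, but need none of these intermediate steps. The idea is to compare $g'(w)$ with $f'(x)$, where $x$ is the image of $w$ under the affine map of $[0,\delta]$ onto $[\lambda,\delta]$, and $\lambda$ is the shift. Unlike translation by $\lambda$, this map fixes $\delta$, the point at which $f$ and $g$ are matched. The comparison can therefore be read off from a Taylor expansion at $\delta$.

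The monotonicity of the Taylor remainder that we use is classical. It is an instance of the monotonicity of divided differences in the theory of higher-order convexity of Hopf and Popoviciu (see \cite{Bul71}). What we contribute is its use here, together with the choice of $x$.

\subsection{Definition of the two smoothings}
Throughout, $f$ is a real function on $[0,U)$ with $f(0)=0$, and $0<\delta<U\le+\infty$. The words \emph{increasing} and \emph{decreasing} are meant strictly.

\begin{definition}
Let $f$ be twice differentiable at $\delta$. Its \emph{$\delta$-smoothing} $g$ equals $f$ on $(\delta,U)$, and on $[0,\delta]$ it is the unique polynomial of degree at most three with
\[
g(0)=0,\qquad g(\delta)=f(\delta),\qquad g'(\delta)=f'(\delta),\qquad g''(\delta)=f''(\delta).
\]
\end{definition}

Solving these equations gives the initial slope
\[
g_1:=g'(0)=\frac{3f(\delta)}{\delta}-2f'(\delta)+\frac{\delta f''(\delta)}{2},
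\]
although we will need this formula only for examples.

\begin{definition}
For $0<\lambda<U$, the \emph{shift smoothing} of $f$ is
\[
h(w):=f(w+\lambda)-f(\lambda),\qquad 0\le w<U-\lambda .
\]
The shift $\lambda$ is \emph{fair} if $h'(0)=g'(0)$, that is, if $f'(\lambda)=g_1$.
\end{definition}

In \S\ref{sec:general}, we expand $f'$ and $g'$ at $\delta$. In \S\ref{sec:lower}, we deduce $g\le f$ and, as an aside, recover the results of \cite{XLS} on varying $\delta$. In \S\ref{sec:shift}, which depends only on \S\ref{sec:general}, we prove $h\le g$. We conclude in \S\ref{sec:concl}.

\section{General behavior of $f'$ and $g'$}\label{sec:general}
All of our results use the hypothesis
\begin{equation}\label{eq:A}
\text{$f$ is continuous on $[0,\delta]$, and $f'''$ exists and is decreasing on $(0,\delta]$.}
\tag{$A_\delta$}
\end{equation}
Under it, $g'$ is obtained from $f'$ by freezing one decreasing coefficient.

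\begin{lemma}\label{lem:R}
Assume \eqref{eq:A}. There are a decreasing function $R$ on $(0,\delta]$, with $R(\delta)=f'''(\delta)/2$, and a point $c\in(0,\delta)$ such that
\begin{align}
f'(w)&=f'(\delta)-(\delta-w)f''(\delta)+(\delta-w)^2R(w), && 0<w\le\delta,\label{eq:f}\\
g'(w)&=f'(\delta)-(\delta-w)f''(\delta)+(\delta-w)^2R(c), && 0\le w\le\delta.\label{eq:g}
\end{align}
\end{lemma}

\begin{proof}
Being monotone, $f'''$ is Riemann integrable on $[w,\delta]$. So Taylor's formula for $f'$ gives \eqref{eq:f} with
\[
R(w):=\int_0^1(1-s)\,f'''\bigl((1-s)\delta+sw\bigr)\,ds,
\]
which is decreasing because $f'''$ is. The quadratic $g'$ has the same value and slope as $f'$ at $\delta$, so \eqref{eq:g} holds with some constant in place of $R(c)$. Since $f-g$ vanishes at $0$ and $\delta$, Rolle's theorem gives $c\in(0,\delta)$ with $f'(c)=g'(c)$. Hence the constant is $R(c)$.
\end{proof}

Subtracting \eqref{eq:g} from \eqref{eq:f}, we have
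\begin{equation}\label{eq:diff}
f'(w)-g'(w)=(\delta-w)^2\bigl(R(w)-R(c)\bigr),\qquad 0<w\le\delta .
\end{equation}

\section{Lower bound for $f$}\label{sec:lower}

\subsection{Underestimation}
The first of the two inequalities is now immediate.

\begin{theorem}[{\cite[Theorem 10]{XLS}}]\label{thm:lower}
Assume \eqref{eq:A}. Then $g<f$ on $(0,\delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:diff}, $f-g$ is increasing on $[0,c]$ and decreasing on $[c,\delta]$. It vanishes at $0$ and at $\delta$.
\end{proof}

\subsection{Monotonicity in $\delta$}
This subsection is not needed later. We write $g_\delta$ for $g$ to show the parameter. The derivative \eqref{eq:q} below is computed in \cite{XLS} at the point of largest error, which is tracked there by the implicit function theorem. Using it at every fixed $w$ avoids that step.

\begin{theorem}[{\cite[Theorems 7 and 22]{XLS}}]
Assume \eqref{eq:A} for every $\delta\in(0,U)$. Then $g_\delta'(0)$ is decreasing in $\delta$, and $\max|f-g_\delta|$ is increasing in $\delta$.
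\end{theorem}

\begin{proof}
The coefficients of the cubic piece of $g_\delta$ solve a nonsingular linear system whose entries are differentiable in $\delta$. Let $q$ be the polynomial obtained by differentiating these coefficients in $\delta$. Differentiating the four defining equations gives $q(0)=q(\delta)=q'(\delta)=0$ and, using \eqref{eq:g}, $q''(\delta)=f'''(\delta)-2R(c)$. Thus
\begin{equation}\label{eq:q}
q(w)=\frac{R(\delta)-R(c)}{\delta}\,w(w-\delta)^2,\qquad\text{where } R(\delta)<R(c).
\end{equation}
In particular $q'(0)<0$, which is the first claim. Also, if $\delta_1<\delta_2$, then \eqref{eq:q} and Theorem~\ref{thm:lower} give $g_{\delta_2}<g_{\delta_1}<f$ on $(0,\delta_1)$. The second claim follows, since $|f-g_{\delta_1}|$ attains its maximum in that interval.
\end{proof}

\section{Comparison with the shift}\label{sec:shift}
We come to the main theorem. Its first part supplies a fair shift, and its second part makes the comparison.

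\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and let $f$ be concave on $[0,U)$ and differentiable on $(0,U)$.
\begin{itemize}
\item[(a)] If $f'''(\delta)\ge0$, then $f'(\hat\lambda)=g_1$ for some $\hat\lambda\in(0,\delta)$.
\item[(b)] If $0<\lambda\le\delta$ and $f'(\lambda)\le g_1$, then $h'\le g'$ and $h\le g$ on $[0,U-\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
By concavity, $f'$ is nonincreasing and $f''(\delta)\le0$.

(a) We have $R(c)>R(\delta)\ge0$, so \eqref{eq:g} at $w=0$ gives $g_1>f'(\delta)$. Letting $w\to0^+$ in \eqref{eq:diff} gives $g_1<\lim_{w\to0^+}f'(w)\le+\infty$. Now apply the intermediate value theorem to $f'$.

(b) Since $h(0)=g(0)$, it suffices to show that $f'(w+\lambda)\le g'(w)$. This is clear for $w\ge\delta$, where $g'=f'$. For $0\le w<\delta$, write
\[
w=(1-t)\delta \quad\text{with } 0<t\le1,\qquad\text{and put}\qquad x:=w+t\lambda .
\]
Then $\delta-w=t\delta$ and $\delta-x=t(\delta-\lambda)$. In particular $\lambda\le x\le\delta$, so $R(x)\le R(\lambda)$. Using \eqref{eq:g} at $w$ and $0$, and \eqref{eq:f} at $x$ and $\lambda$, we get
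\begin{align}
g'(w)-t^2g_1&=(1-t^2)f'(\delta)-t(1-t)\,\delta f''(\delta),\label{eq:one}\\
f'(x)-t^2f'(\lambda)&\le(1-t^2)f'(\delta)-t(1-t)(\delta-\lambda)f''(\delta).\label{eq:two}
\end{align}
Subtracting,
\[
g'(w)-f'(x)\ \ge\ t^2\bigl(g_1-f'(\lambda)\bigr)-t(1-t)\lambda f''(\delta)\ \ge\ 0 .
\]
As $x\le w+\lambda$, we conclude that $f'(w+\lambda)\le f'(x)\le g'(w)$.
\end{proof}

The theorem of Xu, Lee and Skipper is a special case.

\begin{corollary}[{\cite[Theorem 23]{XLS}}]\label{cor:XLS}
Let $U\ge2\delta$. Let $f$ be continuous, increasing and strictly concave on $[0,U)$, and three times differentiable on $(0,U)$, with $f'''$ decreasing and nonnegative on $(0,2\delta)$. Then there is exactly one fair shift $\hat\lambda$, and
\[
f(w+\hat\lambda)-f(\hat\lambda)\le g(w)
\]
for every $w\ge0$ at which the left side is defined.\footnote{The statement in \cite{XLS} prints $U\ge\delta/2$, but its conditions on $(0,2\delta)$ presuppose $U\ge2\delta$. Theorem~\ref{thm:main} needs only $U>\delta$, without which $g$ is undefined.}
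\end{corollary}

\begin{proof}
Apply part (a) and then part (b) of Theorem~\ref{thm:main}. The fair shift is unique because $f'$ is decreasing.
\end{proof}

\begin{corollary}[\cite{XLS}]
For $f(w):=w^p$ with $0<p<1$, every $\delta>0$, and the fair shift, we have $h\le g\le f$ on $[0,+\infty)$.
\end{corollary}

\begin{proof}
The function $f$ is concave, and $f'''(w)=p(1-p)(2-p)w^{p-3}$ is positive and decreasing. So Theorems~\ref{thm:lower} and~\ref{thm:main} apply.
\end{proof}

\begin{remark}
The restriction $\lambda\le\delta$ in Theorem~\ref{thm:main}(b) can be removed. If $\lambda>\delta$ and $f'(\lambda)\le g_1$, then for $w<\delta$ in the domain of $h$, \eqref{eq:one} gives
\[
g'(w)\ge t^2g_1+(1-t^2)f'(\delta)\ge f'(\lambda)\ge f'(w+\lambda).
\]
The case $w\ge\delta$ is unchanged. So $g$ dominates the fair shift smoothing whenever one exists, whatever the sign of $f'''$.
\end{remark}

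We close with two functions covered by Theorem~\ref{thm:main} but not by Corollary~\ref{cor:XLS}.

\begin{example}
The entropy function $f(w):=-w\log w$ on $[0,1)$, with $f(0):=0$, is one of the motivating examples of \cite{XLS}. It is concave but not increasing, and $f'''(w)=w^{-2}$. Here $g_1=\frac32-\log\delta$, so the fair shift is $\hat\lambda=e^{-5/2}\delta$. For every $\delta\in(0,1)$, we obtain $h\le g\le f$ on $[0,1-\hat\lambda)$. \hfill$\Diamond$
\end{example}

\begin{example}
Let $f(w):=32w-w^4$ on $[0,2)$, and let $\delta:=1$. Then $f$ is concave, and $f'''(w)=-24w$ is decreasing but negative. On $[0,1]$ we have $g(w)=31w+3w^2-3w^3$, and the fair shift is $\hat\lambda=4^{-1/3}$. So $h\le g\le f$ on $[0,2-\hat\lambda)$, although $g$ is not concave. \hfill$\Diamond$
\end{example}

\section{Conclusions}\label{sec:concl}
Both inequalities $h\le g\le f$ come from the fact that $g'$ is $f'$ with a decreasing Taylor coefficient held constant. For a differentiable concave function in a solver's library, one check therefore certifies both: condition \eqref{eq:A}, on the interval where the function is replaced. The cubic smoothing is then at least as tight as every shift smoothing whose slope at $0$ is no larger than its own.

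\end{document}
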